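\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
{\Large Sharp Two-Way Effect Decomposition with Endogenous Mediator}

{\Large for Any Instrument and Unequal Complier Effects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

A binary treatment $D$ can affect an outcome $Y$ directly, or indirectly through a binary mediator $M$. When $D$ is exogenous but $M$ is not, Kim and Lee (2025) identify both effects with a binary instrumental variable (IV), provided that three complier groups share the same mean effect of $M$. This paper removes that proviso, as well as the restriction to a binary IV. We give an explicit formula for the exact identified set of the two effects, for any IV (discrete, continuous or vector-valued) and any form of $Y$. Effect heterogeneity can be left unrestricted if $Y$ is bounded; otherwise, any finite range for it suffices. Monotonicity of $M$ in $D$ is optional. For nondegenerate outcomes, we also find a necessary and sufficient condition for the set to be a point. Finally, for a binary IV, we obtain the exact set when the complier effects may depart from the IV-identified effect by $\delta$. The case $\delta=0$ is the theorem of Kim and Lee, now accompanied by its sharp testable implication.
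\bigskip

\textbf{Running Head}: sharp decomposition with endogenous mediator.

\section{Introduction}

Consider an exogenous binary treatment $D$, an endogenous binary mediator $M$, an outcome $Y$, covariates $X$, and an instrumental variable (IV) $Z$ for $M$. Let $M^{dz}$ be the potential mediator and $Y^{dm}$ the potential outcome, so that $M=M^{DZ}$ and $Y=Y^{DM}$. Write $G\equiv Y^{01}-Y^{00}$ for the gain from $M$ in the absence of treatment. Following Pearl (2001), the total effect splits into natural direct and indirect effects:
\begin{equation}
\underbrace{E(Y^{1,M^{1Z}}-Y^{0,M^{0Z}})}_{\mathrm{TE}}
=\underbrace{E(Y^{1,M^{1Z}}-Y^{0,M^{1Z}})}_{\mathrm{DE}}
+\underbrace{E\{G(M^{1Z}-M^{0Z})\}}_{\mathrm{IE}}. \tag{1.1}
\end{equation}
The difficulty is that IE involves the gains of those whose $M$ responds to $D$, whereas the IV reveals the gains of those whose $M$ responds to $Z$.

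Among studies of endogenous mediators, Sj\"{o}lander (2009) bounded natural effects for binary variables without an IV, and Kwon and Roth (2026) bounded effects on those whose mediator is unaffected by $D$. With an IV, Mattei and Mealli (2011) bounded principal-strata direct effects. Imai et al.\ (2013) obtained sharp bounds on natural effects by linear programming, for a binary outcome and a discrete encouragement. Fr\"{o}lich and Huber (2017) achieved point identification while also allowing an endogenous $D$; for a binary $M$, they use a continuous IV and one scalar unobservable governing $M$ in both treatment arms. Rudolph et al.\ (2024) treated interventional effects, which differ from (1.1).

Outside mediation, Mogstad et al.\ (2018) bounded IV parameters by linear programming. Marx (2024) and Tan et al.\ (2026) derived closed-form sharp bounds that use the full outcome distribution. These models have a single latent rank. Our problem has one rank per treatment arm, and the dependence between the two ranks is unknown.
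\bigskip

The result that we generalize is Theorem 3 of Kim and Lee (2025; ``KL''). Define
\[
p_d(z)\equiv P(M=1|D=d,Z=z,X),\qquad \theta(z)\equiv E\{G(M^{1z}-M^{0z})|X\},
\]
with the argument $X$ suppressed. For a binary $Z$, call a unit an IV-complier if $M^{01}>M^{00}$, and a TR$_z$-complier if $M^{1z}>M^{0z}$. KL assume:
\begin{itemize}
\item[C(a)] $(D,Z)$ is independent of all potential variables given $X$;
\item[C(b)] $M^{dz}$ is nondecreasing in both $d$ and $z$;
\item[C(c)] all eight values of $(D,M,Z)$ have positive probability given $X$;
\item[C(d)] TR$_0$-compliers and IV-compliers have the same mean of $G$ given $X$;
\item[C(e)] TR$_0$-compliers and TR$_1$-compliers have the same mean of $G$ given $X$.
\end{itemize}
They derive a ``causal reduced form (CRF)'' for $Y$ in $(D,M,DZ)$, whose $D$- and $DZ$-slopes give the direct effect. The identifying content of their theorem is
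\begin{equation}
\theta(z)=\beta\{p_1(z)-p_0(z)\},\quad
\beta\equiv\frac{E(Y|D=0,Z=1,X)-E(Y|D=0,Z=0,X)}{p_0(1)-p_0(0)}. \tag{1.2}
\end{equation}
KL also suggest that no IV approach can dispense with C(d).

We extend this in three ways. Theorem 1 gives the exact identified set for (DE, IE) without C(d) or C(e), for an arbitrary IV. One formula covers unrestricted dependence between the two ranks, a single common rank, and the intermediate case C(b), for which we know of no earlier explicit solution. Theorem 2 determines when the set is a point, and shows that even an IV with full support is generally insufficient. Theorem 3 relaxes C(d) and C(e) by any amount $\delta$, and reduces to (1.2) at $\delta=0$.

Section 2 treats general IVs, and Section 3 treats binary IVs. Section 4 works through a numerical example, and Section 5 concludes. The theorems are proved in the appendix. Everything below is conditional on $X$, except for TE, DE, IE and their bounds. We write $1[\cdot]$ for an indicator.

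\section{Sharp Bounds for Any Instrument}

We begin with the assumptions and with what the data reveal about the potential outcomes. We then state the identified set and examine when it is a point.

\subsection{Four Main Assumptions}

Let $X$ and $Z$ be random vectors. The $Y^{dm}$ are integrable and take values in a known closed set $\mathcal Y\subseteq\mathbb R$, with $\underline y\equiv\inf\mathcal Y$ and $\bar y\equiv\sup\mathcal Y$ possibly infinite. For latent ranks $V_0$ and $V_1$, assume:
\begin{itemize}
\item[\textbf{A(a)}] `Exogeneity and overlap': $(D,Z)$ is independent of $(V_0,V_1,Y^{00},Y^{01},Y^{10},Y^{11})$ given $X$, and $0<P(D=1|Z,X)<1$.
\item[\textbf{A(b)}] `One rank per arm': $M^{dz}=1[V_d\le p_d(z)]$, with $V_d|X$ uniform on $(0,1)$.
\item[\textbf{A(c)}] `Rank limit': $V_1\le h(V_0)$ for a given nondecreasing $h$ with $v\le h(v)\le1$.
\item[\textbf{A(d)}] `Effect band': $\ell\le E(G|V_0,V_1,X)\le u$ for given integrable $\ell\le u$.
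\end{itemize}
Here $h$, $\ell$ and $u$ may depend measurably on $X$.

A(b) amounts to IV monotonicity within each arm (Vytlacil 2002). The two arms may order the values of $Z$ differently. A(d) is vacuous for a bounded $Y$, since we may take $u=-\ell=\bar y-\underline y$. A(c) has three leading cases:
\begin{itemize}
\item $h\equiv1$ imposes nothing, which corresponds to Imai et al.\ (2013).
\item $h(v)=v$ forces $V_1=V_0$, which is the single-rank model.
\item Monotonicity in $D$, meaning $M^{0Z}\le M^{1Z}$ a.s., is equivalent to A(c) with
\begin{equation}
h_{\rm mon}(v)\equiv\operatorname{ess\,inf}\{p_1(Z):p_0(Z)\ge v\}, \tag{2.1}
\end{equation}
where $h_{\rm mon}(v)\equiv1$ if $P\{p_0(Z)\ge v\}=0$.
\end{itemize}
The last equivalence follows from A(a) and Fubini's theorem, because monotonicity says that $P\{V_0\le p_0(Z),\ p_1(Z)<V_1\}=0$.

C(a) to C(c) imply A(a) to A(c) with $h=h_{\rm mon}$. To see this, draw $V_d$ uniformly from $(0,p_d(0)]$, $(p_d(0),p_d(1)]$ or $(p_d(1),1)$ when $(M^{d0},M^{d1})$ is $(1,1)$, $(0,1)$ or $(0,0)$, respectively.

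Call a model \emph{admissible} if it satisfies A(a) to A(d) and generates the observed distribution. The identified set collects the values taken by a parameter over all admissible models. By A(a),
\[
\mathrm{TE}=E\{E(Y|D=1,Z,X)-E(Y|D=0,Z,X)\},\qquad \mathrm{IE}=E\{\theta(Z)\},
\]
so only $\theta$ remains to be studied.

\subsection{Distributional CRF for Y}

Let $\mathcal P$ be the support of $p_0(Z)$. We consider only $z$ with $p_0(z)\in\mathcal P$, which excludes a null set. The IV divides the untreated ranks into \emph{cells} labelled by $C$:
\[
C\equiv\min\{p\in\mathcal P\cup\{1\}:p\ge V_0\},\qquad
c_-\equiv\sup\{p\in\mathcal P\cup\{0\}:p<c\}.
\]
Given $C=c$, the rank $V_0$ is uniform on $(c_-,c]$ if $c_-<c$, and equals $c$ otherwise. The always-taker (AT) cell is $\{V_0\le\min\mathcal P\}$, and the never-taker (NT) cell is $\{V_0>\max\mathcal P\}$. Either may be null.

Let $F_m(\cdot|c)$ be the distribution function of $Y^{0m}$ given $C=c$. Since $\{V_0\le p\}=\{C\le p\}$ for $p\in\mathcal P$, A(a) and A(b) yield
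\begin{equation}
\begin{aligned}
P(Y\le y,M=1|D=0,Z=z)&=E\{F_1(y|C)\,1[C\le p_0(z)]\},\\
P(Y\le y,M=0|D=0,Z=z)&=E\{F_0(y|C)\,1[C> p_0(z)]\}.
\end{aligned}\tag{2.2}
\end{equation}
The right sides are Lipschitz in $p_0(z)\in\mathcal P$, and are thus known on all of $\mathcal P$. The nested events $\{C\le p\}$, $p\in\mathcal P$, generate the $\sigma$-field of $C$. Hence $F_1$ is identified in almost every cell other than NT, and $F_0$ in almost every cell other than AT. This is the familiar argument of Imbens and Rubin (1997) and Heckman and Vytlacil (2005).

Conversely, (2.2) shows that a model obeying A(a) and A(b) generates the observed distribution whenever it retains three things: these identified $F_m$, the law of $(V_1,Y^{10},Y^{11})$, and the law of $(X,D,Z)$.

\subsection{Identified Set for Direct and Indirect Effects}

Replace the two missing distributions ($F_1$ in NT and $F_0$ in AT) by a point mass at $\bar y$. Let $m_c$ be the resulting mean of $F_1(\cdot|c)$ minus that of $F_0(\cdot|c)$. By A(d), $m_c>u$ is possible only in NT, and $m_c<\ell$ only in AT. These two cases include the infinite values of $m_c$ that arise when $\bar y=\infty$.

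If $\ell\le m_c\le u$, define for $0\le\rho\le1$
\begin{equation}
\begin{aligned}
K_c(\rho)&\equiv\int_0^\rho\{F_1^{-1}(1-v|c)-F_0^{-1}(v|c)\}\,dv,\\
\Lambda_c(\rho)&\equiv\min\{u\rho,\ K_c(\rho),\ m_c-\ell(1-\rho)\},
\end{aligned}\tag{2.3}
\end{equation}
and let $w_c$ be the right derivative of $\Lambda_c$. The function $\Lambda_c$ is concave, with $\Lambda_c(0)=0$ and $\Lambda_c(1)=m_c$, and it lies below the two lines in (2.3). Therefore $w_c$ is nonincreasing with values in $[\ell,u]$. Set $w_c\equiv u$ if $m_c>u$, and $w_c\equiv\ell$ if $m_c<\ell$.

With $U$ uniform on $(0,1)$ and independent of $C$, put
\[
V\equiv C_-+U(C-C_-),\qquad W\equiv w_C(U),\qquad H\equiv h(V).
\]
The law of $(V,W,H)$ is identified, and $(C,V)$ is distributed as $(C,V_0)$. Finally, define
\begin{align}
R(t,s)&\equiv\inf_{s\le r\le1}\{r-P(W\le t,\ H\le r)\}, \tag{2.4}\\
\theta^+(z)&\equiv\ell\,p_1(z)+\int_\ell^uR(t,p_1(z))\,dt-E\{W\,1[V\le p_0(z)]\}. \tag{2.5}
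\end{align}
Let $\theta^-(z)$ be the negative of (2.5) computed for the outcome $-Y$, with range $-\mathcal Y$ and band $[-u,-\ell]$.
\bigskip

\textbf{THEOREM 1.} \textit{Under A(a) to A(d), the following hold for any $Z$ and any form of $Y$.}

\textit{(i) Every admissible model satisfies $\theta^-(z)\le\theta(z)\le\theta^+(z)$.}

\textit{(ii) One admissible model attains $\theta^+(z)$ simultaneously for all $z$ and almost all $X$. Another does so for $\theta^-(z)$.}

\textit{(iii) The identified set for $(\mathrm{DE},\mathrm{IE})$ is exactly}
\[
\big\{(\mathrm{TE}-e,\ e):\ E\{\theta^-(Z)\}\le e\le E\{\theta^+(Z)\}\big\}.
\]
\medskip

\textbf{Remark 1.} If $\ell=u=\beta$, then $W=\beta$ and both bounds become (1.2). If $Y$ is bounded, the band is vacuous and $h=h_{\rm mon}$, Theorem 1 describes everything that C(a) to C(c) imply for (DE, IE). For a finitely supported $Z$ and $h=h_{\rm mon}$, the infimum in (2.4) needs only $r=1$ and the values $p_1(z')\ge s$.
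\bigskip

\textbf{Remark 2.} $K_c$ pairs high values of $Y^{01}$ with low values of $Y^{00}$. This device is that of Marx (2024) and Tan et al.\ (2026), and it is related to the trimming of Lee (2009). When $h(v)=v$ and the band is vacuous, (2.5) is a bound of their type. Theorem 1 additionally optimizes over the second rank, and incorporates A(d) in closed form.
\bigskip

\textbf{Remark 3.} The infimum in (2.4) has a simple interpretation. Take the units in increasing order of $W$, and give each the highest unused rank $V_1$ that does not exceed its limit $H$. This keeps low-gain units away from $M^{1z}=1$ for all $z$ at once. The rule adapts the directional coupling of Nutz and Wang (2022), where units are taken in the order of the limit itself.

\subsection{When the Identified Set Is a Point}

Let $\varepsilon(s)\equiv s-P(H\le s)=P\{V_0\le s<h(V_0)\}$. This is the share of units that A(c) allows to move from below rank $s$ to above it.
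\bigskip

\textbf{THEOREM 2.} \textit{Assume A(a) to A(d), fix $X$ and $z$, and let $s=p_1(z)$.}

\textit{(i) The width of the bounds satisfies}
\begin{equation}
\theta^+(z)-\theta^-(z)\le(u-\ell)\{\operatorname{dist}(s,\mathcal P)+2\varepsilon(s)\}. \tag{2.6}
\end{equation}

\textit{(ii) Let $0<s<1$. Suppose that, in almost every cell, $\ell<E(G|C)<u$ and $(Y^{00},Y^{01})$ is not constant. Then $\theta(z)$ is point identified if and only if $s\in\mathcal P$ and $\varepsilon(s)=0$.}
\bigskip

\textbf{Remark 4.} The two factors in (2.6) correspond to two known routes to identification. The first vanishes under homogeneous mean effects. The second vanishes with a single rank and enough IV support, as in Fr\"{o}lich and Huber (2017). When both fail slightly, the width is at most the product of the two departures.
\bigskip

\textbf{Remark 5.} Part (ii) gives a precise form to the suggestion of KL about C(d). If $p_1(Z)-p_0(Z)\ge\kappa>0$, then $h_{\rm mon}(v)\ge\min(v+\kappa,1)$, so $\varepsilon(s)>0$ for all $0<s<1$. An IV with full support does not help either. Suppose $p_d(z)=\Phi(\kappa d+z)$, where $\Phi$ is the standard normal distribution function and $Z$ has support $\mathbb R$. Then $\mathcal P=[0,1]$, but $h_{\rm mon}(v)=\Phi\{\kappa+\Phi^{-1}(v)\}$, and so $\varepsilon(s)=p_1(z)-p_0(z)>0$. In both cases, under the conditions of (ii), monotonicity leaves $\theta(z)$ unidentified however narrow the band is.

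\section{Binary Instrument with Unequal Complier Effects}

A(d) restricts the mean gain at every pair of ranks, whereas C(d) and C(e) restrict only three group means. This section relaxes C(d) and C(e) themselves. Let $Z$ be binary, and suppose that the complier shares
\[
\alpha\equiv p_0(1)-p_0(0),\qquad a_z\equiv p_1(z)-p_0(z),\quad z=0,1,
\]
are positive, as C(d) and C(e) presuppose. The ratio $\beta$ in (1.2) is the mean gain of the IV-compliers, and $\theta(z)/a_z$ is that of the TR$_z$-compliers. For $0\le\delta\le\infty$, consider
\[
\textbf{C(}\delta\textbf{)}\ \text{`Bounded effect gaps'}:\quad |\theta(z)/a_z-\beta|\le\delta,\quad z=0,1.
\]
C(0) is equivalent to C(d) and C(e) together, and C($\infty$) is vacuous.

Let $I^+(k)\equiv\alpha K_c(k/\alpha)$ for the IV-complier cell $c=p_0(1)$. With $n\equiv1-p_0(1)$, let
\[
N^+(k)\equiv k\bar y-n\int_0^{k/n}F_0^{-1}(v|\mathrm{NT})\,dv,\qquad 0\cdot\infty\equiv0.
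\]
These bound the total gain of a subgroup of mass $k$ among IV-compliers and never-takers, respectively. Obtain the lower bounds $I^-$ and $N^-$ by using $-Y$ and reversing the sign. With $\mathcal K\equiv[\max(0,a_0-\alpha),\ \min(a_0,a_1)]$, define
\begin{align*}
L^+(t)&\equiv\sup_{k\in\mathcal K}\big[I^+(a_0-k)+\min\{N^+(k),\ t-N^-(a_1-k)\}\big],\\
L^-(t)&\equiv\inf_{k\in\mathcal K}\big[I^-(a_0-k)+\max\{N^-(k),\ t-N^+(a_1-k)\}\big],\\
\mathcal T&\equiv\{t\in\mathbb R:\ N^-(a_1)\le t\le N^+(a_1),\ \ |t-\beta a_1|\le\delta a_1\}.
\end{align*}

\textbf{THEOREM 3.} \textit{Assume C(a) to C(c), and fix $X$. For any form of $Y$:}

\textit{(i) The observed distribution is compatible with C($\delta$) if and only if $\mathcal T\ne\emptyset$.}

\textit{(ii) Under C($\delta$), the identified set for $\theta(1)$ is $\mathcal T$. Given $\theta(1)=t\in\mathcal T$, the identified set for $\theta(0)$ is an interval with endpoints}
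\begin{equation}
\max\{L^-(t),\ (\beta-\delta)a_0\}\quad\text{and}\quad\min\{L^+(t),\ (\beta+\delta)a_0\}. \tag{3.1}
\end{equation}
\textit{The endpoints are attained if $\mathcal Y$ is bounded.}
\bigskip

\textbf{Remark 6.} Both endpoints in (3.1) are nondecreasing in $t$. The sharp bounds on $\sum_zP(Z=z)\theta(z)$ therefore use the two ends of $\mathcal T$. If $\bar y=\delta=\infty$, the upper bound is infinite. Thus, for an unbounded $Y$, some restriction such as A(d) or a finite $\delta$ is needed for finite bounds.
\bigskip

\textbf{Remark 7.} At $\delta=0$, part (ii) gives $\theta(z)=\beta a_z$, which is the KL theorem under the same assumptions. Part (i) adds that, beyond C(a) to C(c), the entire testable content of C(d) and C(e) is
\begin{equation}
N^-(a_1)\le\beta a_1\le N^+(a_1). \tag{3.2}
\end{equation}

\section{Numerical Study}

We illustrate the formulas with exact population values. Let $Y$ and $Z$ be binary, with no covariates, $P(Z=1)=0.5$, and
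\[
p_0(0)=0.1,\quad p_0(1)=0.7,\quad p_1(0)=0.6,\quad p_1(1)=0.8.
\]
Let $P(Y^{01}=1)$ be $0.9$ in AT and $0.95$ among IV-compliers. Let $P(Y^{00}=1)$ be $0.05$ among IV-compliers and $0.9$ in NT. Then $\beta=0.9$.

\begin{center}
\begin{tabular}{lccc}
\hline\hline
\multicolumn{4}{c}{Table 1. Identified Sets from Theorem 1}\\
Assumptions & $\theta(0)$ & $\theta(1)$ & IE\\ \hline
$h\equiv1$ & $[-0.13,0.61]$ & $[-0.47,0.07]$ & $[-0.30,0.34]$\\
$h_{\rm mon}$ & $[0.24,0.50]$ & $[-0.10,0.03]$ & $[0.07,0.265]$\\
$h_{\rm mon}$, band $[0,1]$ & $[0.34,0.50]$ & $[0,0.03]$ & $[0.17,0.265]$\\
$h(v)=v$ & $[0.44,0.50]$ & $[-0.10,0.03]$ & $[0.17,0.265]$\\ \hline
Formula (1.2) & $0.45$ & $0.09$ & $0.27$\\ \hline
\multicolumn{4}{c}{The band is the vacuous $[-1,1]$ unless stated otherwise}\\
\hline\hline
\end{tabular}
\end{center}

The second row shows that C(a) to C(c) alone can establish a positive indirect effect. The infimum in (2.4) matters here: for $\theta^-(0)$, it is attained at the interior value $r=0.8$. Trimming separately for each $z$, with monotonicity in $D$ used only at that $z$, would give the lower bound $-0.115$ instead of $0.07$.

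The value $0.27$ from (1.2) lies outside the set in the second row. Indeed (3.2) fails, since $\beta a_1=0.09>0.03=N^+(a_1)$. These data are compatible with C($\delta$) only for $\delta\ge0.6$.

\section{Conclusions}

This paper determined what an IV for a binary mediator reveals about direct and indirect effects when complier effects differ. The identified set has explicit endpoints for any IV, any monotone limit on how far ranks can rise, and any finite effect band. For nondegenerate outcomes and a band with slack, it is a point only when the IV reaches the relevant threshold and no unit can cross that threshold between arms. The formula of KL is the zero-gap member of a family of sharp results.

Our results concern identification. Confidence intervals for the endpoints and extensions to multi-valued mediators are not addressed here.
\bigskip

\begin{center}{\LARGE APPENDIX}\end{center}

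We argue given $X$. The construction for Theorem 1 uses only regular conditional distributions, quantiles, integrals, and extrema that can be taken over countable sets. It is therefore measurable in $X$. Every new random draw uses fresh independent noise.
\bigskip

\textbf{A Coupling Lemma}\medskip

The lemma below makes Remark 3 rigorous. It is a variant of Theorem 2.1 in Nutz and Wang (2022), and we prove it directly.
\medskip

\textbf{LEMMA.} \textit{Let $W$ be bounded, and let $H\in[0,1]$ satisfy $P(H\le r)\le r$ on $[0,1]$. There is a function $S$ of $(W,H)$ and independent noise such that $S$ is uniform, $S\le H$ a.s., and $P(W>t,S\le s)=R(t,s)$ for all $t$ and all $s\in[0,1]$.}
\medskip

\textbf{Proof}: Put $f_t(r)\equiv P(W\le t,H\le r)-r$ for $r\in[0,1]$, and
\[
J(t,s)\equiv s+\sup_{r\ge s}f_t(r)=s-R(t,s).
\]
Fix $t<t'$. Let $b(r)\equiv P(t<W\le t',H\le r)$ and
\[
\phi(s)\equiv J(t',s)-J(t,s)=\sup_{r\ge s}\{f_t(r)+b(r)\}-\sup_{r\ge s}f_t(r).
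\]
As $b$ is nondecreasing,
\begin{equation}
\phi(s)\ge b(s). \tag{A.1}
\end{equation}
For $s<s'$ and $r\ge s$, we have $f_t(r)+b(r)\le\sup_{r'\ge s}f_t(r')+\phi(s')$. If $r\le s'$, this holds because $b(r)\le b(s')\le\phi(s')$. If $r>s'$, it holds because the left side is at most $\sup_{r'\ge s'}f_t(r')+\phi(s')$. Hence $\phi(s)\le\phi(s')$, and $J$ gives nonnegative mass to every rectangle.

Since $f_t\le0=f_t(0)$, we have $J(t,0)=0$. Also $J(t,1)=P(W\le t)$, while $J(t,s)=0$ for small $t$ and $J(t,s)=s$ for large $t$. Increments of $J$ are bounded by the sum of the increments of these margins, so $J$ is right-continuous. Thus $J$ is a distribution function whose margins are the law of $W$ and the uniform law.

Let $Q(\cdot|w)$ be the conditional distribution function of the second coordinate under $J$. Since (A.1) holds for every interval $(t,t']$, we have $Q(s|W)\ge P(H\le s|W)$ a.s.\ for all rational $s$, and hence for all $s$. Let $\xi$ be the randomized probability integral transform of $H$ given $W$. Then $\xi$ is uniform and independent of $W$, and $H$ is a.s.\ the conditional quantile of $H$ at $\xi$. Therefore $S\equiv Q^{-1}(\xi|W)\le H$, and $(W,S)$ has distribution function $J$. $\blacksquare$
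\bigskip

\textbf{Proof of Theorem 1}\medskip

By symmetry, it suffices to treat the upper bound in (i) and (ii).
\medskip

\emph{Step 1: a bound within each cell.} Take any admissible model. Fix $z$, and put
\[
s=p_1(z),\quad p=p_0(z),\quad B=\{V_1\le s\},\quad \rho_c=P(B|C=c).
\]
Write $E_c$ for expectation given $C=c$. Cell $c$ contributes $E_c(G1_B)$ to $\theta(z)$ if $c>p$, and $-E_c(G1_{B^c})$ if $c\le p$. A(d) implies
\begin{equation}
E_c(G1_B)\le u\rho_c,\qquad E_c(G1_{B^c})\ge\ell(1-\rho_c). \tag{A.2}
\end{equation}
We claim that
\begin{equation}
E_c(G1_B)\le\int_0^{\rho_c}w_c\ \text{ if }c>p,\qquad
E_c(G1_{B^c})\ge\int_{\rho_c}^1w_c\ \text{ if }c\le p. \tag{A.3}
\end{equation}
If $m_c>u$, the cell is NT, so $c>p$. If $m_c<\ell$, it is AT, so $c\le p$. In both cases (A.3) is just (A.2).

Otherwise, let $G^*$ be $G$ with any missing outcome replaced by $\bar y$, so that $E_cG^*=m_c$. An event of probability $\rho_c$ captures at most the upper $\rho_c$-tail integral of a variable, and at least its lower $\rho_c$-tail integral. Hence $E_c(G^*1_B)\le K_c(\rho_c)$.

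If $c>p$, the cell is not AT, and so $G\le G^*$. Then $E_c(G1_B)\le K_c(\rho_c)$, and
\[
E_c(G1_B)=E_cG-E_c(G1_{B^c})\le m_c-\ell(1-\rho_c).
\]
With (A.2), this gives $E_c(G1_B)\le\Lambda_c(\rho_c)$.

If $c\le p$, the cell is not NT, and so $G\ge G^*$. Then $E_c(G1_{B^c})\ge m_c-K_c(\rho_c)$, and
\[
E_c(G1_{B^c})=E_cG-E_c(G1_B)\ge m_c-u\rho_c.
\]
With (A.2), this gives $E_c(G1_{B^c})\ge m_c-\Lambda_c(\rho_c)$. This proves (A.3).

On the space carrying $(C,U)$, let $B^*\equiv\{U\le\rho_C\}$. Averaging (A.3) over cells yields
\begin{equation}
\theta(z)\le E(W1_{B^*})-E\{W1[V\le p]\},\qquad P(B^*)=s. \tag{A.4}
\end{equation}

\emph{Step 2: a bound across cells.} Fix $r\ge s$, and let $\sigma_c\equiv P\{h(V_0)\le r|C=c\}$. Since $h$ is nondecreasing, $\{H\le r\}=\{U\le\sigma_C\}$ up to a null set. By A(c),
\begin{align*}
P(B^*\cup\{H\le r\})=E\max(\rho_C,\sigma_C)&\le P(B\cup\{h(V_0)\le r\})\\
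&\le P(V_1\le r)=r.
\end{align*}
The events $B^*\cap\{W>t\}$ and $\{W\le t,H\le r\}$ are disjoint subsets of the first union. Therefore $P(B^*,W>t)\le R(t,s)$. Substituting
\[
E(W1_{B^*})=\ell s+\int_\ell^uP(B^*,W>t)\,dt
\]
into (A.4) proves (i).
\medskip

\emph{Step 3: extremal outcomes.} We construct $(Y^{00},Y^{01})$ with the identified cell distributions and with
\begin{equation}
E(G|C,U)=W. \tag{A.5}
\end{equation}
Suppose first that $\ell\le m_c\le u$. We set $Y^{01}=F_1^{-1}(1-U'|c)$ and $Y^{00}=F_0^{-1}(U'|c)$ for a uniform $U'$ chosen below.

By concavity, $\{\rho:K_c(\rho)\ge u\rho\}$ is an interval $[0,\rho_u]$, and $\{\rho:K_c(\rho)\ge m_c-\ell(1-\rho)\}$ is an interval $[\rho_\ell,1]$. Continuity and $\ell\le m_c\le u$ give
\[
K_c(\rho_u)=u\rho_u,\qquad K_c(\rho_\ell)=m_c-\ell(1-\rho_\ell).
\]

If $\rho_u\le\rho_\ell$, then $w_c$ equals $u$, $K_c'$ and $\ell$ on the three successive intervals cut by these points. Set $U'=U$ on the middle interval. On each outer interval, draw $U'$ uniformly from that same interval. The two equalities above give (A.5).

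If $\rho_u>\rho_\ell$, then $\Lambda_c$ is the minimum of the two lines in (2.3). They meet at $\rho_*\equiv(m_c-\ell)/(u-\ell)$, where we take $\rho_*=0$ if $u=\ell$. Since $m_c\rho_*\le u\rho_*\le K_c(\rho_*)$, there is a smallest $\lambda\in[0,1]$ with
\[
\lambda K_c(\rho_*)+(1-\lambda)m_c\rho_*=u\rho_*.
\]
With probability $\lambda$, draw $U'$ uniformly from the side of $\rho_*$ containing $U$. Otherwise, draw it uniformly from $(0,1)$. Then $E_c(G|U)$ is constant on each side. Its integral is $u\rho_*$ on the left and $m_c-u\rho_*=\ell(1-\rho_*)$ on the right, which gives (A.5).

It remains to treat $m_c>u$ and $m_c<\ell$. In these cases, draw both outcomes independently of $U$. The identified outcome keeps its distribution. Give the missing outcome the mean $e=E_cY^{00}+u$ in NT, or $e=E_cY^{01}-\ell$ in AT. By A(d) and the condition on $m_c$, this $e$ lies between the true mean of the missing outcome and $\bar y$. It is thus the mean of a law on the nearest points of $\mathcal Y$ on either side of $e$. Under that law, the mean distance from any fixed $y_0\in\mathcal Y$ is $|e-y_0|$, which is integrable over $X$. Again (A.5) holds.
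\medskip

\emph{Step 4: extremal ranks.} Since $H\ge V$ and $V$ is uniform, the Lemma applies. Set $V_0=V$ and $V_1=S$. Draw $(Y^{10},Y^{11})$ from its true conditional law given $V_1$. Draw $(D,Z)$ from its observed law, independently of all these variables.

Then A(a) to A(c) hold, and the observed distribution is reproduced by Section 2.2. The noise in $S$ is independent of that in Step 3, so $E(G|C,U,V_1)=W\in[\ell,u]$, which implies A(d). For every $z$, the Lemma now gives
\[
\theta(z)=E\{W1[S\le p_1(z)]\}-E\{W1[V\le p_0(z)]\}=\theta^+(z).
\]
This proves (ii).

A mixture of admissible models with a constant weight is admissible, and IE is linear in that weight. Mixing the two extremal models thus yields every intermediate value of IE. Since TE is identified, (iii) follows. $\blacksquare$
\bigskip

\textbf{Proof of Theorem 2}\medskip

(i) Let $p'\in\mathcal P$ be nearest to $s$, and put $T\equiv1[V_1\le s]-1[V_0\le p']$. Then
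\[
\theta(z)=E\{G(1[V_0\le p']-1[V_0\le p_0(z)])\}+E(GT).
\]
The first term involves neither AT nor NT, and is therefore identified. As both ranks are uniform, $E(T)=s-p'$ and
\[
E|T|\le|s-p'|+2P(V_0\le s<V_1)\le|s-p'|+2\varepsilon(s).
\]
By A(d), $E(GT)$ is within $(u-\ell)E|T|/2$ of the identified number $(u+\ell)(s-p')/2$. Applying this to the two extremal models proves (2.6).

(ii) Sufficiency follows from (i). For necessity, we first find uniform ranks obeying A(c) such that $\rho_C=P(B|C)$ lies in $(0,1)$ with positive probability, where $B=\{V_1\le s\}$.

If $s\notin\mathcal P$, take $V_1=V_0$. This works because $s$ is interior to a cell.

If $\varepsilon(s)>0$, choose $v<s$ with $h(v)>s$, and let $\eta\equiv\min\{s-v,h(v)-s\}$. With probability $1/2$, set $V_1=V_0$. Otherwise, obtain $V_1$ from $V_0$ by exchanging $(s-\eta,s]$ and $(s,s+\eta]$ through translation. A(c) holds, because a rank that moves up ends at most at $s+\eta\le h(v)\le h(V_0)$. Moreover,
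\[
E\{\rho_C(1-\rho_C)\}\ge E\{\operatorname{Var}(1_B|V_0)\}>0.
\]

Next, let $Q_c$ be the product of the true laws of $Y^{00}$ and $Y^{01}$ in cell $c$. Under $Q_c$, the gain $G$ is nonconstant and has mean $g_c\in(\ell,u)$. Define
\begin{gather*}
\psi_c\equiv1[G>g_c]-Q_c(G>g_c),\qquad \kappa_c\equiv E_{Q_c}(G\psi_c)>0,\\
\lambda_c\equiv\min\{1,\ (u-g_c)/\kappa_c,\ (g_c-\ell)/\kappa_c\}>0.
\end{gather*}
For $j=0,1$, draw $(Y^{00},Y^{01})$ given the ranks from the density
\[
1+j\lambda_C(1_B-\rho_C)\psi_C
\]
with respect to $Q_C$. Complete the model as in Step 4 above.

The cell distributions are unchanged, since $E(1_B-\rho_C|C)=0$. Also,
\[
E(G|V_0,V_1)=g_C+j\lambda_C\kappa_C(1_B-\rho_C)\in[\ell,u].
\]
Both models are therefore admissible. Their values of $\theta(z)$ differ by $E\{\lambda_C\kappa_C\rho_C(1-\rho_C)\}>0$. $\blacksquare$
\bigskip

\textbf{Proof of Theorem 3}\medskip

C(b) allows six values of $(M^{00},M^{01},M^{10},M^{11})$. Let $A_0$, $A_1$ and $A_2$ be the types $(0,1,1,1)$, $(0,0,1,1)$ and $(0,0,0,1)$. If $P(A_1)=k$, then $P(A_0)=a_0-k$ and $P(A_2)=a_1-k$. The other types $(1,1,1,1)$, $(0,1,0,1)$ and $(0,0,0,0)$ have masses $p_0(0)$, $\alpha-a_0+k$ and $1-p_1(1)$. All six masses are nonnegative exactly when $k\in\mathcal K$.

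Put $e_j\equiv E(G1_{A_j})$, so that $\theta(0)=e_0+e_1$ and $\theta(1)=e_1+e_2$. The type $A_0$ consists of IV-compliers, whereas $A_1$ and $A_2$ lie in NT. The tail inequality of Step 1 above gives
\begin{gather}
I^-(a_0-k)\le e_0\le I^+(a_0-k), \tag{A.6}\\[4pt]
\begin{gathered}
N^-(k)\le e_1\le N^+(k),\qquad N^-(a_1-k)\le e_2\le N^+(a_1-k),\\
N^-(a_1)\le e_1+e_2\le N^+(a_1).
\end{gathered}\tag{A.7}
\end{gather}

We show that, for each $k\in\mathcal K$, every real solution is attained. The IV-complier and NT cells can be constructed separately, and AT is left as it is. Afterwards, we draw $(Y^{10},Y^{11})$ from its true law given $(M^{10},M^{11})$, which reproduces the treated arm.

Among IV-compliers, pair the two outcomes in opposite order, and choose $A_0$ from the top or the bottom of the resulting gains. This attains the two ends of (A.6), and mixtures attain the rest.

In NT, suppose first that $\mathcal Y$ is bounded. Order the units by $Y^{00}$, breaking ties at random. Say that a type is filled \emph{high} if it receives the lowest available $Y^{00}$ and has $Y^{01}=\bar y$. It is filled \emph{low} if it receives the highest available $Y^{00}$ and has $Y^{01}=\underline y$. The remaining units receive any fixed $Y^{01}\in\mathcal Y$.

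Fill $A_1$ and $A_2$ both high in either order, both low in either order, or one high and the other low. These six constructions are feasible because $a_1\le n$. The outward normals of (A.7), in cyclic order, are
\[
(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).
\]
For each adjacent pair, one of the constructions makes both inequalities bind. Every direction is a nonnegative combination of an adjacent pair. Hence the convex hull of the six resulting points contains the polygon (A.7), and mixtures attain all of it.

If $\mathcal Y$ is unbounded, replace each infinite endpoint by a point of $\mathcal Y$ far enough out that the given $(e_1,e_2)$ still satisfies (A.7). The same construction then applies.

Now fix a real $t$ between $N^-(a_1)$ and $N^+(a_1)$. For each $k\in\mathcal K$, a mixture of a both-high and a both-low construction has $e_1+e_2=t$. Eliminating $e_2=t-e_1$ from (A.7) shows that $\theta(0)$ ranges between the bracketed expressions in the definitions of $L^-(t)$ and $L^+(t)$. The union over $k$ is an interval, because models can be mixed. Its endpoints are $L^\pm(t)$. For a bounded $\mathcal Y$, they are attained by continuity in $k$.

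Intersecting with C($\delta$) proves (i) and (ii), once we show that the intersection is nonempty for every $t\in\mathcal T$. Start from a model with $\theta(1)=t$. The units with $M^{00}=0$ and $M^{11}=1$ are the IV-compliers and the TR$_1$-compliers, of total mass $\alpha+a_1\ge a_0$. Redraw $M^{10}$ for these units, setting it to one independently with probability $a_0/(\alpha+a_1)$. Then redraw $(Y^{10},Y^{11})$ as above. This preserves C(a) to C(c), the observed distribution and $\theta(1)$, and it gives
\[
\frac{\theta(0)}{a_0}=\frac{\alpha\beta+t}{\alpha+a_1}.
\]
This is a weighted average of $\beta$ and $t/a_1$, so it is within $\delta$ of $\beta$. $\blacksquare$
\bigskip

\begin{center}{\LARGE REFERENCES}\end{center}

Fr\"{o}lich, M. and M. Huber, 2017, Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables, Journal of the Royal Statistical Society (Series B) 79, 1645-1666.

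Heckman, J.J. and E. Vytlacil, 2005, Structural equations, treatment effects, and econometric policy evaluation, Econometrica 73, 669-738.

Imai, K., D. Tingley and T. Yamamoto, 2013, Experimental designs for identifying causal mechanisms, Journal of the Royal Statistical Society (Series A) 176, 5-51.

Imbens, G.W. and D.B. Rubin, 1997, Estimating outcome distributions for compliers in instrumental variables models, Review of Economic Studies 64, 555-574.

Kim, B. and M.J. Lee, 2025, Easy-to-implement two-way effect decomposition for any outcome variable with endogenous mediator, arXiv preprint, December 2025.

Kwon, S. and J. Roth, 2026, Testing mechanisms, arXiv:2404.11739.

Lee, D.S., 2009, Training, wages, and sample selection: estimating sharp bounds on treatment effects, Review of Economic Studies 76, 1071-1102.

Marx, P., 2024, Sharp bounds in the latent index selection model, Journal of Econometrics 238; arXiv:2012.02390.

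Mattei, A. and F. Mealli, 2011, Augmented designs to assess principal strata direct effects, Journal of the Royal Statistical Society (Series B) 73, 729-752.

Mogstad, M., A. Santos and A. Torgovitsky, 2018, Using instrumental variables for inference about policy relevant treatment parameters, Econometrica 86, 1589-1619.

Nutz, M. and R. Wang, 2022, The directional optimal transport, Annals of Applied Probability 32; arXiv:2002.08717.

Pearl, J., 2001, Direct and indirect effects, Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence, 411-420.

Rudolph, K.E., N. Williams and I. D\'{\i}az, 2024, Using instrumental variables to address unmeasured confounding in causal mediation analysis, Biometrics 80, ujad037.

Sj\"{o}lander, A., 2009, Bounds on natural direct effects in the presence of confounded intermediate variables, Statistics in Medicine 28, 558-571.

Tan, J., J. Blanchet and V. Syrgkanis, 2026, Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport, arXiv:2604.12263.

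Vytlacil, E., 2002, Independence, monotonicity, and latent index models: an equivalence result, Econometrica 70, 331-341.

\end{document}
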